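# How Often Must Aggregation Weights Be Relearned in Byzantine-Robust Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) with learnable aggregation weights defends against Byzantine clients by choosing how much each client counts in the average. Relearning the weights is costly, but freezing them lets a client earn trust and attack later. In this paper, we determine how many weight updates are needed. We assume a Byzantine fraction $\delta<1/2$, $L$-smooth honest losses, exact gradients, and an honest gradient covariance of at most $\lambda I$. Between updates, the server sees only a sum of clipped gradients with capped weights.

For non-convex losses with initial gap $\Delta$, we show that $T$ rounds and $O(U)$ expected updates at unpredictable times give expected gradient norm
$$O\Big(\sqrt{\tfrac{\delta\lambda}{1-2\delta}}+\sqrt{\tfrac{L\Delta}{T}}+\tfrac{\sqrt{\delta L\Delta}}{U}\Big).$$
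About $\sqrt{\delta T}$ updates therefore attain both the optimal dimension-free error floor and the attack-free rate. For convex objectives with initial distance $R$, $O(1+(\delta LR^2/\varepsilon)^{1/3})$ expected updates reach any accuracy $\varepsilon$ above a constant multiple of the floor.

Both update counts are optimal in high dimension, as long as they are at most a small constant times the number of attackers. For $\lambda>0$ and sufficiently many clients, the non-convex lower bound in $U$ extends, up to a factor $(\log T)^{1/4}$, to all protocols that sum messages of bounded Euclidean norm computed from the clients' losses and gradients.

## 1 Introduction

In Federated Learning (FL), a server trains a model by repeatedly averaging updates that clients compute on private data (McMahan et al., 2017). Averaging is cheap, and secure aggregation can carry it out without exposing any individual update (Bonawitz et al., 2017). It is also fragile, since one Byzantine client can move the average anywhere (Blanchard et al., 2017).

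Existing defenses fall into three groups.

- Distance-based and coordinate-wise rules compare individual updates in every round (Blanchard et al., 2017; Yin et al., 2018; Allouah et al., 2023).
- Rescaling rules, such as centered clipping and the smoothed geometric median, need only sums (Karimireddy et al., 2021; Pillutla et al., 2022).
- Spectral rules reweight the clients according to the covariance of their updates (Data and Diggavi, 2020).

The guarantees of the first two groups depend on the *trace* of the honest gradient covariance. Spectral rules replace it by the largest eigenvalue, which can be smaller by a factor as large as the dimension, but they inspect all updates in every round. Recent accelerated methods also call a robust rule at each step (Shi et al., 2025; Gaucher et al., 2026).

Parsa et al. (2025) propose to keep the weighted average and learn its weights. A weight update is expensive, so their experiments perform updates only during the first 20 rounds, on the assumption that attacks start early. For late-onset attacks they suggest a periodic refresh. This raises a basic question about learnable weights: *how many updates are needed when the attackers choose when to strike?*

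**Contributions.** We answer this question with matching bounds, under the assumptions of Section 2.

- We give a weight update under which any harm beyond the error floor produces a proportional amount of evidence. The total evidence over the whole run is at most $2\delta$ (Theorem 1).
- We derive a non-convex method that needs about $\sqrt{\delta T}$ updates in $T$ rounds (Theorem 2), and a convex method whose error above the floor decays as $U^{-3}$ in the number $U$ of updates (Theorem 3).
- We show that both rates are optimal when $U$ is at most a small multiple of the number of attackers. Schedules known in advance, including a warm-up or a periodic refresh, are polynomially worse (Theorem 4).
- In large networks, we extend the non-convex lower bound to protocols that rescale or transform the gradients in every round (Theorem 5).

| Goal | Rounds without attack | Updates, announced | Updates, unpredictable |
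|---|---|---|---|
| Gradient norm $\varepsilon$ | $\Theta(L\Delta/\varepsilon^2)$ | $\Theta(\delta L\Delta/\varepsilon^2)$ | $\Theta(\sqrt{\delta L\Delta}/\varepsilon)$ |
| Convex excess loss $\varepsilon$ | $\Theta((LR^2/\varepsilon)^{1/2})$ | $\Omega((\delta LR^2/\varepsilon)^{1/2})$ | $\Theta((\delta LR^2/\varepsilon)^{1/3})$ |

*Table 1. The dimension is large and $\varepsilon$ exceeds a constant multiple of the error floor. The update counts apply when they lie between 1 and a small constant times the number of attackers.*

The closest earlier method is Sever (Diakonikolas et al., 2019), which alternates ordinary training with spectral filtering. It treats fixed poisoned data, and its analysis allows one retraining per removed point. Alistarh et al. (2018) and Kane et al. (2024) carry trust across rounds but examine every round.

Several of our ingredients come from other work. Random checks appear in Gorbunov et al. (2022), where peers recompute gradients on public data. Clipping gradient differences is used by Malinovsky et al. (2024). Our feasible set is a degree-two relaxation in the style of Hopkins and Li (2018) and Kothari et al. (2018). The convex outer loop follows Monteiro and Svaiter (2013) and Kovalev et al. (2022).

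## 2 Notation and Model

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$. The capped simplex is
$$\mathcal W_t=\{w\in\mathbb R^n:\textstyle\sum_iw_i=1,\ 0\le w_i\le t\},$$
and $\mathrm{KL}(v\|w)=\sum_iv_i\log(v_i/w_i)$. For a matrix $G$ with $n$ columns, their covariance under the weights $w$ is
$$\operatorname{Cov}_w(G)=G(\operatorname{Diag}(w)-ww^\top)G^\top.$$

There are $n$ clients, of which at most $b$ are Byzantine, where $1\le b<n/2$. We set
$$s=n-b,\qquad \delta=\frac bn,\qquad \kappa=\frac{b}{n-2b},\qquad \beta=\log\frac ns\le\frac bs\le2\delta .$$
The honest set $\mathcal H$ has at least $s$ members. The vector $u$ is uniform on $\mathcal H$, and the objective is $f_{\mathcal H}=\sum_{i\in\mathcal H}u_if_i$.

### 2.2 Model

In round $k$, the server broadcasts a model $\theta_k$ and each client submits a gradient. Round 0 is *opened*, meaning that the server sees all reports. Each later round has three steps.

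1. **Clipping.** Let $\bar\theta_k$ and $A_k$ be the model and the report matrix of the last opened round. The submission of client $i$ is projected onto the ball of radius $\rho_k=L\|\theta_k-\bar\theta_k\|$ around column $i$ of $A_k$. The results are the *reports*, collected in the matrix $G_k$.
2. **Aggregation.** The server sees $F_k=G_kw_k$, where $w_k\in\mathcal W_{2/n}$ are the current weights.
3. **Optional update.** The server may now open the round. It then sees $G_k$ and chooses new weights.

Every opened round, including round 0, counts as one *weight update*. In all other rounds the weights stay frozen. A schedule is *announced* if clients know before submitting whether the round will be opened.

**Assumption 1.**

- **(A1) Smoothness.** Each honest $f_i$ is $L$-smooth, and honest clients submit exact gradients.
- **(A2) Heterogeneity.** At every $\theta$, the covariance of $\nabla f_i(\theta)$ over a uniform $i\in\mathcal H$ is at most $\lambda I$.
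- **(A3) Knowledge.** The server knows $b$, $L$ and $\lambda$. Byzantine clients may collude, and they know all losses, weights and past rounds. They do not know the server's current or future coin flips.

By (A1), clipping never changes an honest submission. It amounts to a norm check, which secure aggregation can support (Bell et al., 2023). We write
$$\nu=\sqrt{\kappa\lambda}.$$
A gradient error of order $\nu$ is unavoidable even if every round is opened (Karimireddy et al., 2022; Allouah et al., 2023).

## 3 Byzantine-Robust Federated Learning with Rarely Updated Weights

### 3.1 Problem Formulation

We want to reach the error floor with as few updates as possible. An ideal update would select $s$ clients whose reports have covariance at most $\lambda I$. That is a combinatorial search over a sparse capped simplex, so we relax it.

Let $\mathcal K(G)$ be the set of $w\in\mathcal W_{1/s}$ for which some symmetric matrix $W$ satisfies
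$$W\succeq ww^\top,\qquad W\mathbf 1=w,\qquad W_{ii}\le w_i/s\ \ \forall i,\qquad G(\operatorname{Diag}(w)-W)G^\top\preceq\lambda I. \tag{1}$$
The set of pairs $(w,W)$ satisfying these conditions is convex and compact, and hence so is $\mathcal K(G)$.

### 3.2 Proposed Algorithm

In round 0, the server chooses the point of $\mathcal K(G_0)$ that minimizes $\mathrm{KL}(\cdot\|\mathbf 1/n)$, and we call it $w_0^+$. For $k\ge1$, define
$$w_k^+=\operatorname*{argmin}_{v\in\mathcal K(A_k)\cap\mathcal K(G_k)}\mathrm{KL}(v\|w_k),\qquad D_k=\mathrm{KL}(w_k^+\|w_k). \tag{2}$$
If round $k$ is opened, then $w_{k+1}=w_k^+$. Otherwise $w_{k+1}=w_k$. The number $D_k$ is defined in both cases and measures the evidence that opening the round would reveal.

**Algorithm 1.** *Input:* model $\theta_0$, horizon $T$, period $\tau$, step size $\alpha$.

1. Open round 0, and set $w_1=w_0^+$ and $\theta_1=\theta_0$.
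2. For $k=1,\dots,T$:
   - Broadcast $\theta_k$ and receive $F_k$.
   - Flip a coin with success probability $1/\tau$. If it succeeds, or if $\tau$ divides $k$, open the round and apply (2).
   - Set $\theta_{k+1}=\theta_k-\alpha\operatorname{dir}(F_k)$.
3. Return a uniformly random $\hat\theta$ among $\theta_1,\dots,\theta_T$.

The periodic openings keep the clipping radius small, while the random ones catch attackers. For convex objectives, Algorithm 2 in Section D uses the frozen rounds to compute proximal steps, and verifies each step in an opened round.

**Remark 1.** In dimension $d$, a frozen round costs $O(nd)$ operations. The last constraint in (1) is unchanged if $G$ is replaced by $(G^\top G)^{1/2}$. An update therefore costs $O(n^2d)$ operations plus a convex program whose size does not depend on $d$. We assume that this program is solved exactly. If all clients are honest, the weights stay uniform.

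## 4 Theoretical Analyses

### 4.1 Byzantine-resilient Analysis

The first result relates the harm done in a round to the evidence that the round contains.

**Theorem 1 (Resilience of frozen weights).** *Let Assumption 1 hold and let the weights follow (2). For any models and opening decisions:*

1. *$\|G_kw_k^+-\nabla f_{\mathcal H}(\theta_k)\|\le2\nu$ for all $k\ge0$.*
2. *$D_k\le\beta$ for all $k\ge1$, and the sum of $D_k$ over the opened rounds is at most $\beta$.*
3. *$\|F_k-\nabla f_{\mathcal H}(\theta_k)\|\le8\nu+2\rho_kD_k$ for all $k\ge1$.*

*In particular, suppose that $\rho_k\le\rho$ and that each round is opened with probability at least $p$, given the past and its own reports. Then*
$$\mathbb E\sum_{k\ge1}\big(\|F_k-\nabla f_{\mathcal H}(\theta_k)\|-8\nu\big)_+\le\frac{2\rho\beta}{p}. \tag{3}$$

*Proof.* See Section B in the Supplementary. ∎

The right side of (3) depends neither on the length of training nor on when the attack starts.

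### 4.2 Convergence Analysis

**Theorem 2 (Non-convex case).** *Let Assumption 1 hold, let $f_{\mathcal H}(\theta_0)-\inf f_{\mathcal H}\le\Delta$, and let $1\le U\le T$. Run Algorithm 1 with $\tau=\lceil T/U\rceil$ and $\alpha^2=\Delta/(L(T/2+4\beta\tau^2))$. It makes at most $2U+1$ updates in expectation, and*
$$\mathbb E\|\nabla f_{\mathcal H}(\hat\theta)\|\le16\nu+\sqrt{\frac{2L\Delta}{T}}+\frac{12\sqrt{\delta L\Delta}}{U}. \tag{4}$$
*If the coins are omitted and $\alpha^2=\Delta/(LT(1/2+4\beta\tau))$, the schedule is announced, and (4) holds with last term $8\sqrt{\delta L\Delta/U}$.*

*Proof.* See Section C in the Supplementary. ∎

With $U=\lceil\sqrt{\delta T}\rceil$, the bound (4) becomes $O(\nu+\sqrt{L\Delta/T})$. Up to constants, this is what inspecting every round achieves.

**Theorem 3 (Convex case).** *Let Assumption 1 hold, and let $f_{\mathcal H}$ be convex with a minimizer $\theta^\star$ such that $\|\theta_0-\theta^\star\|\le R$.*

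1. *If $\varepsilon>0$ and $200\nu R\le\varepsilon\le LR^2/7$, Algorithm 2 almost surely returns $\hat\theta$ with $f_{\mathcal H}(\hat\theta)-f_{\mathcal H}(\theta^\star)\le\varepsilon$. In expectation it uses $O(1+(\delta LR^2/\varepsilon)^{1/3})$ updates and $O((LR^2/\varepsilon)^2)$ rounds.*
2. *Suppose that $f_{\mathcal H}$ is $\mu$-strongly convex with $L\ge2\mu$, and that the integer $r\ge1$ satisfies $2^{-r/2}R\ge800\nu/\mu$. A restarted version reaches $\|\hat\theta-\theta^\star\|^2\le2^{-r}R^2$ with $O(r+r^{2/3}(\delta L/\mu)^{1/3})$ expected updates.*

*Proof.* See Section D in the Supplementary. ∎

Theorems 2 and 3 follow the same rule: $U$ weight updates are worth $U$ exact gradients of a function whose smoothness constant is $\delta L/U$. We next show that they are worth no more.

### 4.3 Lower Bounds

A *$(T,U)$-protocol* is any randomized server strategy that uses at most $T$ rounds and $U$ opened rounds in expectation on every instance. Here $1\le U\le T$ are integers. An instance consists of an honest set, losses satisfying Assumption 1, and an attack. Below, $c>0$ is an absolute constant.

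**Theorem 4 (Optimality).** *Let $U\le cb$ and let the dimension be sufficiently large. The following hold for every $(T,U)$-protocol in the model of Section 2.2.*

1. *If $\nu^2\le L\Delta$, some instance with initial gap at most $\Delta$ gives*
$$\mathbb E\|\nabla f_{\mathcal H}(\hat\theta)\|\ge c\Big(\nu+\sqrt{\frac{L\Delta}{T}}+\frac{\sqrt{\delta L\Delta}}{U}\Big).$$
2. *If $\nu\le LR$, some convex instance with initial distance at most $R$ gives*
$$\mathbb E f_{\mathcal H}(\hat\theta)-\min f_{\mathcal H}\ge c\Big(\nu R+\frac{LR^2}{T^2}+\frac{\delta LR^2}{U^3}\Big).$$
3. *If the schedule is announced, the last terms can be replaced by $\sqrt{\delta L\Delta/U}$ and $\delta LR^2/U^2$.*

*The bounds remain true if clients also report losses, which are summed in frozen rounds and revealed in opened rounds.*

*Proof.* See Section F in the Supplementary. ∎

The attackers in this proof turn malicious in about $U$ waves. Each wave cancels all new information in the sum until the next update exposes it.

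Theorem 4 does not cover rules such as centered clipping, which alter honest updates in every round. To include them, define a *sum protocol* as follows. In each round, the server broadcasts a model, weights in $\mathcal W_{2/n}$, and one measurable map for each client. The map takes the client's losses and gradients at all models broadcast so far, and returns a vector in the unit ball of a common Euclidean space. Honest clients send this vector, and Byzantine clients send any vector in the ball. The server sees the weighted sum and may then open the round. The weights, the maps and the message dimension may all change in every round.

**Theorem 5 (Arbitrary bounded messages).** *Fix $\delta\in(0,1/2)$, $L,\Delta,\lambda>0$, and $1\le U\le T$. There is a dimension in which the following holds for all sufficiently large $n$ with $b=\delta n$. Every $(T,U)$ sum protocol has an instance, with initial gap at most $\Delta$, on which*
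$$\mathbb E\|\nabla f_{\mathcal H}(\hat\theta)\|\ge\frac{c\sqrt{\delta L\Delta}}{U(\log 2T)^{1/4}}.$$

*Proof.* See Section G in the Supplementary. ∎

Algorithm 1 is a sum protocol. In round 0, clients send an invertible rescaling of their gradients. Afterwards they send the change since the last opened round, divided by $\rho_k$ (or zero if $\rho_k=0$). Its dependence on $U$ is therefore nearly optimal in this larger class. Because $\lambda$ can be arbitrarily small in Theorem 5, norm-checked sums alone cannot give dimension-free robustness at the attack-free rate.

## 5 Conclusion

This paper determines how often aggregation weights must be relearned against late-onset attacks. For non-convex training, order $\sqrt{\delta T}$ unpredictable updates are necessary and sufficient, whereas an announced schedule needs order $\delta T$. For convex training, the error above the floor decays with the cube of the number of updates.

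The results assume exact gradients and known $b$, $L$ and $\lambda$. The lower bounds need high dimension, and Theorem 4 needs $U\le cb$. The convex method is optimal in updates, but its bound on the number of rounds is not optimal. In the strongly convex case we prove only an upper bound. We report no experiments.

# Supplementary

## A Mathematical Foundations

We use three standard facts.

**(F1)** (Csiszár, 1975.) Let $\mathcal C$ be a compact convex set of probability vectors, and let $u\in\mathcal C$ have $\mathrm{KL}(u\|w)<\infty$. Then $\mathrm{KL}(\cdot\|w)$ has a unique minimizer $w^+$ on $\mathcal C$, and
$$\mathrm{KL}(u\|w)\ge\mathrm{KL}(u\|w^+)+\mathrm{KL}(w^+\|w).$$

**(F2)** Probability vectors satisfy $\sum_i(\sqrt{v_i}-\sqrt{w_i})^2\le\mathrm{KL}(v\|w)$.

**(F3)** (Bonami, 1970.) For a function $h$ on $\{\pm1\}^d$, let $\mathsf N_\xi h(z)=\mathbb Eh(y)$, where $y$ has independent $\pm1$ coordinates and mean $\xi z$. For $q\ge2$ and the uniform measure,
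$$\|\mathsf N_{1/\sqrt{q-1}}h\|_{L^q}\le\|h\|_{L^2}.$$
This extends to vector-valued $h$, since $\|\mathsf N_\xi h\|\le\mathsf N_\xi\|h\|$ pointwise.

**Lemma 1.** *Suppose that $\operatorname{Cov}_u(G)\preceq\lambda I$. Then $u\in\mathcal K(G)$, and all $w,w'\in\mathcal K(G)$ satisfy*
$$\|\operatorname{Cov}_w(G)\|\le(1+\kappa)\lambda,\qquad\|G(w-w')\|\le2\nu .$$

*Proof.* The pair $(u,uu^\top)$ satisfies (1), which gives the first claim.

Now let $(w,W)$ satisfy (1). Put $C=W-ww^\top$, $P=\operatorname{Diag}(w)$ and $\Lambda=\|\operatorname{Cov}_w(G)\|$. Then $C\succeq0$, $C\mathbf 1=0$ and $C_{ii}\le w_i(1/s-w_i)$. Thus $C$ vanishes outside the support of $w$, and we restrict to this support. There,
$$\operatorname{tr}(P^{-1/2}CP^{-1/2})\le\frac ns-1=\frac bs.$$
The centered matrix $\bar G=G-Gw\mathbf 1^\top$ satisfies $\|\bar GP^{1/2}\|^2=\Lambda$ and $\bar GC\bar G^\top=GCG^\top$. Hence $\operatorname{tr}(GCG^\top)\le\Lambda b/s$.

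Since $\operatorname{Cov}_w(G)=G(P-W)G^\top+GCG^\top$, we obtain $\Lambda\le\lambda+\Lambda b/s$. Therefore
$$\Lambda\le(1+\kappa)\lambda,\qquad\operatorname{tr}(GCG^\top)\le\frac bs(1+\kappa)\lambda=\nu^2 .$$

Finally, the midpoint of two feasible pairs $(w,W)$ and $(w',W')$ is feasible, and its matrix $C$ is at least $(w-w')(w-w')^\top/4$. The trace bound then gives $\|G(w-w')\|^2\le4\nu^2$. ∎

**Lemma 2.** *If $\phi$ is $\ell$-smooth and $x^+=x-\alpha\operatorname{dir}(F)$, then*
$$\phi(x^+)\le\phi(x)-\alpha\|\nabla\phi(x)\|+2\alpha\|F-\nabla\phi(x)\|+\ell\alpha^2/2 .$$

*Proof.* Let $e=F-\nabla\phi(x)$. Then $\langle\nabla\phi(x),\operatorname{dir}(F)\rangle\ge\|F\|-\|e\|\ge\|\nabla\phi(x)\|-2\|e\|$. The descent lemma completes the proof. ∎

## B Proof of Theorem 1

**Items 1 and 2.** Honest submissions are never changed by clipping. Hence $G_ku=\nabla f_{\mathcal H}(\theta_k)$, and $u$ belongs to every set $\mathcal K(G_k)$. By (F1) and induction, all projections are well defined. Item 1 follows from Lemma 1.

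The potential $\mathrm{KL}(u\|w_k)$ starts at no more than $\log(n/|\mathcal H|)\le\beta$. By (F1), it is at least $D_k$, and it drops by at least $D_k$ if round $k$ is opened. This proves Item 2.

**Item 3.** We omit the index $k$. The current weights were chosen in the last opened round, so both $w$ and $w^+$ lie in $\mathcal K(A)$. Write
$$G(w-u)=G(w^+-u)+A(w-w^+)+(G-A)(w-w^+).$$
By Lemma 1, each of the first two terms has norm at most $2\nu$.

For the third term, fix a unit vector $v$. Let $x=(G-A)^\top v$ and $m=\langle w^+,x\rangle$. Clipping gives $|x_i-m|\le2\rho$. Since $w^+\in\mathcal K(A)\cap\mathcal K(G)$, Lemma 1 gives
$$\sum_iw_i^+(x_i-m)^2\le4(1+\kappa)\lambda.$$
Let $h_i=\sqrt{w_i}-\sqrt{w_i^+}$, so that $\|h\|^2\le D$ by (F2). By Cauchy–Schwarz,
$$\langle w-w^+,x\rangle=\sum_i\Big(h_i^2+2h_i\sqrt{w_i^+}\Big)(x_i-m)\le2\rho D+4\sqrt{D(1+\kappa)\lambda}.$$
As $D\le b/s$, the last term is at most $4\nu$. This proves Item 3.

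**Inequality (3).** The value $D_k$ is determined before the opening decision. Therefore
$$p\,\mathbb E\sum_kD_k\le\mathbb E\sum_{k\text{ opened}}D_k\le\beta,$$
and (3) follows from Item 3. ∎

## C Proof of Theorem 2

The expected number of updates is at most $1+2T/\tau\le1+2U$. Every $\tau$-th round is opened, so $\rho_k\le L\alpha\tau$.

Sum Lemma 2 over $k=1,\dots,T$ and apply (3) with $p=1/\tau$. This gives
$$\mathbb E\|\nabla f_{\mathcal H}(\hat\theta)\|\le16\nu+\frac1T\Big[\frac\Delta\alpha+L\alpha\Big(\frac T2+4\beta\tau^2\Big)\Big]\le16\nu+\sqrt{\frac{2L\Delta}T}+\frac{4\tau\sqrt{\beta L\Delta}}T .$$
Since $\tau\le2T/U$ and $\beta\le2\delta$, we obtain (4).

Without the coins, we use $D_k\le\beta$ in every round. This replaces $4\beta\tau^2$ by $4\beta\tau T$, and the last term becomes $4\sqrt{\beta\tau L\Delta/T}\le8\sqrt{\delta L\Delta/U}$. ∎

## D Proof of Theorem 3

We write $f=f_{\mathcal H}$ and $f^\star=f(\theta^\star)$. Fix parameters $0<M\le L$ and $\gamma>0$ with $\gamma\ge\nu$, and let $\alpha=\gamma/L$. Every opened round applies the update of Section 3.2. It also yields a *verified gradient* $\hat g=Gw^+$, whose error is at most $2\gamma$ by Theorem 1.

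**Attempt$(y)$.**

1. Open a round at $y$, with verified gradient $\hat g_0$. Set $\xi_0=y$ and
$$p=\frac{M\gamma}{32L(\|\hat g_0\|+138\gamma)}.$$
2. For $j=0,1,\dots$, run a round at $\xi_j$, receive the sum $F_j$, and set
$$\xi_{j+1}=\xi_j-\alpha\operatorname{dir}\big(F_j+M(\xi_j-y)\big).$$
With probability $p$, open this round and leave the loop, with $x=\xi_j$ and verified gradient $\hat g$.
3. The attempt *succeeds*, and returns $(x,\hat g)$, if
$$\|\hat g+M(x-y)\|\le\tfrac M2\|x-y\|+138\gamma. \tag{5}$$

**Algorithm 2.** Let $x_0=z_0=\theta_0$, $c_m=m/(2M)$ and $S_m=m(m+1)/(4M)$. For $m=1,\dots,K$:

- Set $y_m=(S_{m-1}x_{m-1}+c_mz_{m-1})/S_m$.
- Repeat Attempt$(y_m)$ until it succeeds, and call the result $(x_m,\hat g_m)$.
- Let $z_m$ be the projection of $z_{m-1}-c_m\hat g_m$ onto the ball of radius $R$ around $\theta_0$.

Return $\hat\theta=x_K$.

### Step 1: Failed attempts produce evidence

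**Lemma 3.** *Let $D$ be the evidence in the last round of an attempt. Conditionally on the history before the attempt,*
$$\Pr(\text{failure})\le\frac12+\frac{24L}{M}\,\mathbb ED.$$

*Proof.* We condition also on the opened round at $y$, which fixes $p$. The function $\phi(x)=f(x)+\frac M2\|x-y\|^2$ is $M$-strongly convex and $2L$-smooth. Let $x^\star$ be its minimizer, and define $Q>0$ by
$$Q(x)^2=2M(\phi(x)-\phi(x^\star))+M^2\|x^\star-y\|^2+(272\gamma)^2 .$$
Strong convexity gives
$$M\|x-x^\star\|\le\sqrt{2M(\phi(x)-\phi(x^\star))}\le\|\nabla\phi(x)\|.$$
With the triangle inequality, this yields
$$M\|x-y\|\le\sqrt2\,Q(x),\qquad Q(x)\le2\|\nabla\phi(x)\|+M\|x-y\|+272\gamma. \tag{6}$$

Let $I_j\in\{0,1\}$ indicate that (5) would fail if round $j$ were opened. If $I_j=1$, then $\|\nabla\phi(\xi_j)\|>\frac M2\|\xi_j-y\|+136\gamma$. In that case (6) gives $Q(\xi_j)\le4\|\nabla\phi(\xi_j)\|$.

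The clipping radius in round $j$ is $L\|\xi_j-y\|$. By Lemma 2 and Theorem 1,
$$\phi(\xi_{j+1})-\phi(\xi_j)\le\alpha\big(-\|\nabla\phi(\xi_j)\|+17\gamma+4L\|\xi_j-y\|D_j\big).$$
Concavity of the square root, the bound $Q\ge272\gamma$, and (6) now give
$$Q(\xi_{j+1})-Q(\xi_j)\le\frac{M(\phi(\xi_{j+1})-\phi(\xi_j))}{Q(\xi_j)}\le\alpha M\Big(-\frac{I_j}4+\frac1{16}+\frac{6L}MD_j\Big).$$

Let $J$ be the index of the opened round. If $X_j$ is bounded and determined before coin $j$, then $\mathbb EX_J=p\,\mathbb E\sum_{j\le J}X_j$. Summing the last display over $j\le J$ and using $Q(\xi_{J+1})\ge0$, we obtain
$$\frac14\,\mathbb EI_J\le\frac{pQ(y)}{\alpha M}+\frac1{16}+\frac{6L}M\,\mathbb ED_J.$$
By (6), $Q(y)\le2(\|\hat g_0\|+138\gamma)$, so the first term on the right is at most $1/16$. ∎

Let $N$ be the total number of attempts. There are at most $K$ successes, and the total evidence is at most $\beta$. Sum Lemma 3 over the first $\min(N,t)$ attempts and let $t\to\infty$. This gives
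$$\mathbb EN\le2K+48\beta L/M. \tag{7}$$
In particular, the algorithm terminates almost surely. Each attempt makes two updates.

### Step 2: Successful attempts give acceleration

Let $\mathcal E_m=S_m(f(x_m)-f^\star)+\frac12\|z_m-\theta^\star\|^2$ and $h=x_m-y_m$. Convexity gives
$$S_m(f(x_m)-f^\star)-S_{m-1}(f(x_{m-1})-f^\star)\le\langle\nabla f(x_m),\,S_mh+c_m(z_{m-1}-\theta^\star)\rangle.$$
The projection is nonexpansive, $c_m^2\le S_m/M$, and $\|z_{m-1}-\theta^\star\|\le2R$. Hence
$$\mathcal E_m-\mathcal E_{m-1}\le S_m\Big(\langle\hat g_m,h\rangle+\frac{\|\hat g_m\|^2}{2M}+2\gamma\|h\|\Big)+4c_m\gamma R .$$
By (5),
$$\langle\hat g_m,h\rangle+\frac{\|\hat g_m\|^2}{2M}=\frac{\|\hat g_m+Mh\|^2-M^2\|h\|^2}{2M}\le-\frac M4\|h\|^2+\frac{138^2\gamma^2}M .$$
Also $2\gamma\|h\|\le M\|h\|^2/4+4\gamma^2/M$. Summing and dividing by $S_m$, we obtain
$$f(x_m)-f^\star\le\frac{2MR^2}{m^2}+4\gamma R+\frac{2\cdot10^4\,m\gamma^2}M. \tag{8}$$

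### Step 3: Choice of parameters

**Item 1.** Let $X=LR^2/\varepsilon\ge7$, and choose
$$K=\max\{5,\lceil(\delta X)^{1/3}\rceil\},\qquad M=\frac{\varepsilon K^2}{4R^2},\qquad\gamma=\frac\varepsilon{200R}.$$
Then $\gamma\ge\nu$, and $M\le L$ because $K^2\le4X$. At $m=K$, the bound (8) equals $\varepsilon/2+\varepsilon/50+2\varepsilon/K$, which is at most $\varepsilon$. By (7),
$$\mathbb EN\le2K+384\,\delta X/K^2=O(K).$$

It remains to count rounds. By (8) and smoothness, all $x_m$ and $z_m$ have excess loss at most $3LR^2$. By convexity, so do all $y_m$, and hence $\|\nabla f(y_m)\|\le3LR$. An attempt therefore lasts $1+1/p=O(X^2/K^2)$ rounds in expectation, and the total is $O(X^2)$.

**Item 2.** Run $r$ stages, each starting from the previous output and keeping the current weights. Stage $j=0,\dots,r-1$ uses
$$R_j=2^{-j/2}R,\qquad\varepsilon_j=\mu R_j^2/4,\qquad\gamma_j=\mu R_j/800\ge\nu.$$
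All stages use $K=\max\{5,\lceil(\delta L/(\mu r))^{1/3}\rceil\}$ and $M=\mu K^2/16\le L$.

As in Item 1, stage $j$ ends with excess loss at most $\varepsilon_j$. By strong convexity, its output is within $R_{j+1}$ of $\theta^\star$. The stages share a single evidence budget, so (7) becomes $\mathbb EN\le2rK+48\beta L/M=O(rK)$. ∎

## E Hard Functions

The non-convex construction is a variant of the hidden chain of Carmon et al. (2020). We make it affine in a parameter, as Section G requires. The convex construction follows Nemirovski (1994) and Diakonikolas and Guzmán (2020). We take $\theta_0=0$.

Let $\theta=(x_1,\dots,x_K)\in(\mathbb R^d)^K$, and let $v_1,\dots,v_K\in\mathbb R^d$ be unit vectors. Put
$$\psi(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad t_0=1,\qquad t_l=\langle v_l,\psi(x_l)\rangle.$$
Fix a nondecreasing $C^2$ function $\Gamma$ that equals 0 on $(-\infty,1/8]$ and 1 on $[1/4,\infty)$. For $a=(a_1,\dots,a_K)\in(\mathbb R^d)^K$, define
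$$\varphi_a(\theta)=\frac{\|\theta\|^2}4-\sum_{l=1}^K\Gamma(t_{l-1})\big(1+\langle a_l,\psi(x_l)\rangle\big).$$
Its *$j$-truncation* omits the terms with $l>j$. It depends only on $v_1,\dots,v_{j-1}$ and $a_1,\dots,a_j$.

**Lemma 4.** *Let $\zeta=\max\{1,\max_l\|a_l\|\}$. There is an absolute constant $C_1$ such that:*

1. *$\varphi_a$ is $C_1\zeta$-smooth, and $\varphi_a(0)-\inf\varphi_a\le(1+\zeta)K$.*
2. *$\nabla\varphi_a(\theta)-\nabla\varphi_v(\theta)=B(\theta)(a-v)$, where $B(\theta)$ does not depend on $a$ and $\|B(\theta)\|\le C_1$.*
3. *If $t_l<1/8$ for all $l\ge j$, then $\varphi_a$ equals its $j$-truncation near $\theta$.*
4. *If $t_K<1/4$, then $\|\nabla\varphi_v(\theta)\|\ge1/6$.*

*Proof.* The maps $\psi$ and $\Gamma$ are bounded by 1. Their first and second derivatives are bounded by absolute constants. Each term involves at most two neighboring blocks and is affine in $a_l$. These facts give Items 1 and 2. Item 3 holds because $\Gamma$ vanishes below $1/8$.

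For Item 4, let $l$ be the first index with $t_l<1/4$. We drop the index $l$ and set $q=\sqrt{1+\|x\|^2}$. Since $\Gamma(t_{l-1})=1$, $\Gamma'\ge0$ and $1+t_{l+1}\ge0$, the gradient in block $l$ is
$$g=\frac x2-y\,(v-t\psi(x))\qquad\text{for some }y\ge1/q.$$

If $\|x\|\le1$, then $q\le\sqrt2$ and $t^2\le1/2$. Hence
$$\langle g,v\rangle=\frac{qt}{2}-y(1-t^2)\le\frac{\sqrt2}{8}-\frac1{2\sqrt2}<-\frac16.$$

If $\|x\|>1$, let $\chi=\langle v,\operatorname{dir}(x)\rangle$, so that $\chi<\sqrt2/4$. The component of $g$ along $x$ is $\|x\|/2-y\chi/q^2$, which is at least $1/4$ when $y\chi\le1/2$. When $y\chi>1/2$, the orthogonal component has norm $y\sqrt{1-\chi^2}>1$. ∎

We also use a rescaling. Suppose that $\varphi$ is $\ell$-smooth with initial gap at most $\Delta'$, and let $r^2=\ell\Delta/(L\Delta')$. Then $(Lr^2/\ell)\varphi(\theta/r)$ is $L$-smooth with gap at most $\Delta$. Its gradients are those of $\varphi$ multiplied by
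$$\sqrt{L\Delta/(\ell\Delta')}. \tag{9}$$

**Lemma 5.** *Let $J\ge1$ and $L'>0$. In sufficiently large dimension, there are two distributions over $L'$-smooth functions $\Phi$. For each, any randomized algorithm that makes at most $J$ value-and-gradient queries outputs, with probability at least $3/4$, a point $\hat\theta$ satisfying the corresponding bound below. Here $c_0>0$ is absolute.*

1. *The initial gap is at most $\Delta$, and $\|\nabla\Phi(\hat\theta)\|\ge c_0\sqrt{L'\Delta/J}$.*
2. *$\Phi$ is convex with a minimizer of norm at most $R$, and $\Phi(\hat\theta)-\min\Phi\ge c_0L'R^2/J^2$.*

*Proof.* Let $K=J+1$, and draw the $v_l$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. Count the output as query $K$. Consider an *ideal run* in which query $j$ is answered using the $j$-truncation. In this run, query $j$ is independent of $v_j,\dots,v_K$.

For Item 1, use $\varphi_v$. Query $j$ has $\mathbb Et_l^2\le1/d$ for each $l\ge j$. For large $d$, all these values are below $1/8$ with probability at least $3/4$. On that event the real and ideal runs coincide. Lemma 4 and (9) give the claim.

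For Item 2, let $\eta=1/(4K^{3/2})$, and define
$$h(\theta)=\max\Big\{\max_l\big(\langle v_l,x_l\rangle-l\eta\big),\ 2\|\theta\|-4\Big\},\qquad\Phi(\theta)=\min_z\Big\{h(z)+\frac8\eta\|z-\theta\|^2\Big\}.$$
The $j$-truncation keeps only the pieces with $l\le j$ and the norm term.

The function $h$ is convex and 2-Lipschitz. Its Moreau envelope $\Phi$ is therefore convex and $(16/\eta)$-smooth, has the same minimizers and minimum, and satisfies $\Phi\ge h-\eta/8$. The value and gradient of $\Phi$ at $\theta$ depend only on $h$ within distance $\eta/8$ of $\theta$. Evaluating $h$ at $-v/\sqrt K$ shows that $\min\Phi\le-1/\sqrt K$, so all minimizers have norm at most 2.

At a query of norm greater than 5, only the norm term matters. For large $d$, with probability at least $3/4$, every other query $j$ of the ideal run has $|\langle v_l,x_l\rangle|\le\eta/4$ for all $l\ge j$. Piece $j$ then dominates all later pieces within distance $\eta/8$, so the two runs coincide. The output satisfies
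$$\Phi(\hat\theta)\ge-(K+3/8)\eta\ge-\frac1{2\sqrt K}.$$
Rescaling gives an excess loss of at least $L'R^2/(512K^2)$. ∎

## F Proof of Theorem 4

It suffices to prove each term separately. Set $J=20U$. By Markov's inequality, the protocol opens more than $J$ rounds with probability at most $1/20$. We choose $c$ small enough that $J\le b/480$.

### Step 1: The attack

All honest clients have the same loss $\Phi$, so (A2) holds. We draw $\Phi$ from Lemma 5 with
$$L'=\omega L,\qquad\omega=\frac{\delta}{240J}.$$
Order the clients uniformly at random, and make the first $\lfloor b/2\rfloor$ Byzantine. They act honestly until they are *activated*.

After each of the first $J$ openings, the previous wave *retires*. Its members repeat their last opened reports from then on. The next clients in the order are activated until their total weight $\Omega$, under the new weights, reaches $\omega$. They form the new wave. If the supply of attackers runs out, or if a further opening occurs, the attack is abandoned.

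Let $\Omega'\in[\Omega,1]$ be the weight of all clients who have not retired. Let $\Psi$ be the affine function tangent to $\Phi$ at the last opened model $\bar\theta$. The wave reports the values and gradients of
$$\Phi+\frac{\Omega'}\Omega(\Psi-\Phi).$$
The last opened gradient of each member is $\nabla\Phi(\bar\theta)$. Its current gradient differs from this by
$$\Big(\frac{\Omega'}\Omega-1\Big)\|\nabla\Phi(\theta)-\nabla\Phi(\bar\theta)\|\le L\|\theta-\bar\theta\|,$$
so it is not clipped.

The clients who have not retired contribute exactly $\Omega'\Psi$ to the sum. Frozen rounds thus depend on $\Phi$ only through earlier opened rounds. Until the attack is abandoned, the server's view can be simulated with one query to $\Phi$ per opening.

### Step 2: There are enough attackers

At any activation, the clients activated earlier have total weight at most $(b/2)(2/n)<1/2$. Attackers who have not been activated behave exactly like honest clients. Given the history, the next client in the order is therefore uniform among the remaining ones, and its expected weight is at least $1/(2n)$.

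The weights at the times of activation sum to at most $J(\omega+2/n)$. Hence the expected number of activations is at most
$$2nJ\omega+4J\le b/60.$$
Since $\lfloor b/2\rfloor\ge b/3$, the supply runs out with probability at most $1/20$.

The protocol's output therefore equals that of a $J$-query algorithm, except with probability $1/10$. Lemma 5 with $L'=\delta L/(240J)$ gives the terms involving $U$. Averaging over $\Phi$ and the order gives a fixed instance.

### Step 3: Announced schedules

Now take $L'=\delta L/2$ and a uniformly random set of $b$ attackers, with current total weight $\Omega$. They act honestly in opened rounds. In frozen rounds they report $\Phi+(\Psi-\Phi)/\Omega$ as long as $\Omega\ge\delta/2$. These reports are not clipped, and the sum is $\Psi$.

Consider the simulated run in which every frozen round shows $\Psi$ and every opened round shows identical honest reports. Its weights are independent of the set of attackers. For each weight vector, $\mathbb E\Omega=\delta$ and $\operatorname{Var}\Omega\le2b/n^2$. By Chebyshev's inequality, one of the first $J$ weight vectors has $\Omega<\delta/2$ with probability at most $8J/b\le1/60$. Lemma 5 now gives Item 3.

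### Step 4: The remaining terms

If all clients are honest and share an $L$-smooth loss, each round is one query. Lemma 5 with $J=20T$ gives the terms involving $T$.

The floor follows from the usual two-point argument in one coordinate. Let $n-2b$ clients have gradient $\mu\theta$, let $b$ have $\mu\theta+a$, and let $b$ have $\mu\theta-a$. Choose $a$ so that $a^2(b/s)(1-b/s)=\lambda$.

Either of the last two groups may be the Byzantine one. The two honest gradients are then $\mu\theta\pm\nu$, and the server's view is the same in both cases. In one of them, the expected gradient norm is at least $\nu$ and the expected excess loss is at least $\nu^2/(2\mu)$. Take $\mu=L$ for Item 1 and $\mu=\nu/R$ for Item 2. ∎

## G Proof of Theorem 5

The proof has the form of a statistical query simulation (Kearns, 1998). Each wave replaces the sum by a value that the server could have predicted.

### Step 1: A random instance

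Set $J=20U$, $N=20T$, $K=J+1$, and
$$\omega=\frac\delta{2K},\qquad q=\lceil\log(20NK)\rceil,\qquad\xi=\frac\omega{16e\sqrt q}.$$
Draw independent uniform $z_l\in\{\pm1\}^d$, and let $v_l=z_l/\sqrt d$. Given these, draw vectors $y_{l,i}\in\{\pm1\}^d$ with mean $\xi z_l$, independently over blocks, clients and coordinates.

Client $i$ has the loss $\varphi_{a^i}$, where $a^i_l=y_{l,i}/(\xi\sqrt d)$. Then $\|a^i_l\|=1/\xi$. Given $v$, the vector $a^i$ has mean $v$ and covariance at most $I/(\xi^2d)$.

Independently, assign each client to at most one of the waves $B_1,\dots,B_K$, with probability $\omega$ for each wave. The unassigned clients are honest.

Fix $d$ and let $n\to\infty$. Every loss is $(C_1/\xi)$-smooth. By Lemma 4 and the law of large numbers, the following hold with probability $1-o(1)$:

- at most $3b/4$ clients are assigned;
- $f_{\mathcal H}$ has initial gap at most $3K$;
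- the honest gradient covariance is at most $2C_1^2I/(\xi^2d)$ at every point;
- $\|\nabla f_{\mathcal H}(\theta)\|\ge1/7$ whenever $t_K<1/4$.

Call the instance *admissible* in this case. We rescale by (9), with $\ell=C_1/\xi$ and $\Delta'=3K$. For large $d$, an admissible instance then satisfies Assumption 1 and has gap at most $\Delta$. The gradient bound becomes
$$\frac17\sqrt{\frac{\xi L\Delta}{3C_1K}}=\Omega\Big(\frac{\sqrt{\delta L\Delta}}{U(\log2T)^{1/4}}\Big).$$
It remains to show, in the unscaled instance, that the output has $t_K<1/4$ with constant probability.

### Step 2: The attack and an ideal run

Period $j$ consists of the rounds after opening $j-1$, up to and including opening $j$. Let $\mathcal F_j$ contain the server's random seed and all $z_l$, $y_{l,i}$ and $B_l$ with $l<j$.

In period $j$ of the *ideal run*, clients evaluate the $j$-truncations of their losses. In a given round, the prescribed message of client $i$ is then $m_i(y_{j,i})$, for some function $m_i$ into the unit ball. Define
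$$Y=\sum_{i\notin B_j}w_im_i(y_{j,i}),\qquad\bar Y=\mathbb E[Y\mid\mathcal F_j],\qquad\Omega=\sum_{i\in B_j}w_i .$$
Clients outside $B_j$ send their prescribed messages. Members of $B_j$ send $(\bar Y-Y)/\Omega$ if this vector is defined and lies in the unit ball, and 0 otherwise. In the ideal run, the server is always shown the sum $\bar Y$. The ideal run is stopped after $N$ rounds or at opening $J+1$.

By induction over rounds, the models, weights, functions $m_i$ and opening decisions of period $j$ are $\mathcal F_j$-measurable.

In the real run, the attackers follow the same rule, and act honestly after period $K$. They can compute $\bar Y$ from the broadcasts and the instance, without the server's seed. The two runs coincide until the ideal run stops, provided that two conditions hold throughout the ideal run:

- **(i)** Every model in period $j$, including the output, has $t_l<1/8$ for all $l\ge j$.
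- **(ii)** Every round has $\|Y-\bar Y\|\le\omega/8\le\Omega$.

### Step 3: Both conditions are likely

A model in period $j$ is independent of $v_l$ for $l\ge j$. Hence (i) fails with probability at most $64K(N+1)/d$, which is at most $1/20$ for large $d$.

For (ii), fix a period $j$ and a position within it, and condition on $\mathcal F_j$. Let
$$h=\sum_iw_i\Pr(i\notin B_j\mid\mathcal F_j)\,m_i.$$
Then $\|h\|\le1$ and $\mathbb E[Y\mid\mathcal F_j,z_j]=\mathsf N_\xi h(z_j)$. Moreover, $\bar Y$ is the average of $h$ over the cube. By (F3) and Parseval's identity,
$$\|\mathsf N_\xi(h-\bar Y)\|_{L^q}\le\|\mathsf N_{\xi\sqrt{q-1}}(h-\bar Y)\|_{L^2}\le\xi\sqrt q .$$
Markov's inequality gives $\|\mathsf N_\xi h(z_j)-\bar Y\|\le\omega/16$, except with probability $e^{-q}$.

Given $z_j$ as well, the clients' contributions to $Y$ are independent. The total variance of $Y$ is therefore at most $\sum_iw_i^2\le2/n$. Hence $\|Y-\bar Y\|\le\omega/8$, except with probability $e^{-q}+o(1)$.

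Suppose next that the earlier waves contain at most $3b/4$ clients, which holds with probability $1-o(1)$. Their weight is then at most $3/4$. Each other client belongs to $B_j$ independently, with conditional probability at least $\omega$. Thus $\Omega$ has mean at least $\omega/4$ and variance at most $2/n$, and $\Omega\ge\omega/8$ with probability $1-o(1)$.

A union bound over the $NK$ pairs of periods and positions shows that (ii) fails with probability at most $1/20+o(1)$. All the $o(1)$ terms are uniform over protocols.

### Step 4: Conclusion

On any admissible instance, the real run exceeds $N$ rounds or $J$ openings with probability at most $1/10$. For large $n$, with probability at least $1/2$, the instance is therefore admissible and the real output has $t_K<1/8$. By averaging, some admissible instance satisfies the stated bound. ∎
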